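# Can the Threshold Be Tied? Transcendental Reach-avoid Probabilities for a Class of Scalar Stochastic Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discounted barrier-like condition for reach-avoid verification certifies every threshold below the reach-avoid probability, but no positive threshold equal to it. This paper asks whether such a tie can be ruled out by proof. We study scalar systems $x(l+1)=\theta(l)x(l)$ in which $\theta(l)$ is an expanding gain $a$ with rational probability $p$ and a contracting gain $b$ otherwise. The safe and target sets are intervals centred at the origin. Suppose that $\log|a|/\log|b|$ is irrational and that the safe interval is at least $|a/b|$ times as long as the target. We prove that, for all but finitely many $p$, the reach-avoid probability is transcendental at every safe initial state outside the target. There are no exceptional $p$ when an explicit integer determined by the gains and the sets is odd. Outside the exceptions, the discounted condition is therefore necessary and sufficient at every algebraic threshold, with no margin assumption, and exact verification is decidable for rational data. If either hypothesis on the gains and the sets fails, the probability is rational.

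## I. Introduction

Reach-avoid verification asks whether a stochastic system reaches a target set, without first leaving a safe set, with probability at least a given threshold. Xue [1] obtained a sufficient barrier-like condition by relaxing a discounted Bellman equation. He proved it necessary when the probability strictly exceeds the threshold, and argued that little is lost because a threshold chosen in practice will seldom equal the probability.

This paper asks whether that argument can be made a theorem. Thresholds are rational numbers, so a tie is impossible whenever the probability is irrational. The question also matters for algorithms: convergent upper and lower bounds settle every instance except possibly a tie.

We answer it for the scalar multiplicative systems used as examples in [1], with the uniform disturbance replaced by a two-valued one. In logarithmic coordinates this is the gambler's ruin problem with two real step lengths. The probability is rational if the steps are commensurable or the interval is shorter than their sum. In every other case we prove it transcendental, apart from at most finitely many rational disturbance probabilities, which we leave open (Theorem 1). With the sets of [1] and the two extreme values of its disturbance, there are no exceptions.

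The probability is a series of products of non-commuting matrices, ordered by an irrational rotation. If the rotation is well approximable, periodic approximations suffice. Otherwise we show that an algebraic value would force an identity between analytic functions. We continue this identity across a circle of convergence. On one side it expresses the value through the future of the rotation, and on the other side through its past. The jumps of the value function make the two incompatible.

### Related Work

Stochastic barrier certificates were developed in [2], and reach-avoid conditions are compared in [3]. The discounted converse theorem of [1] has been extended to compact initial sets [4], and to continuous and polynomial certificates under absolutely continuous transitions [5]. Both extensions retain a strict margin. The undiscounted converse theorem of [1] needs no margin under almost-sure exit, but its certificate is the unknown value function itself. Transcendence theory has previously been used to decide threshold problems for finite continuous-time Markov chains [6].

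The closest arithmetic results concern Hecke–Mahler series. Following Mahler and Loxton–van der Poorten [7], Bugeaud and Laurent [8] proved transcendence of their values for every irrational slope and every intercept. This covers our problem when the interval length is exactly the sum of the two steps. The matrices are then scalars, and for $p=1/2$ the result goes back to [9]. Luca, Ouaknine and Worrell [10], [11] treat further series with scalar coefficients generated by rotations. Sturmian continued fractions [12] involve non-commuting matrices, but these are $2\times2$ and unimodular. To our knowledge, no earlier result treats general interval lengths, for which the matrices have arbitrary size.

Several ideas below are borrowed. The division into two cases and the auxiliary polynomial come from Mahler's method as used in [7], [8]. The renormalisation is Rauzy induction [13]. Lemma 5 is in the spirit of the vanishing theorem of Corvaja and Zannier [14], although our points are not $S$-units. Comparing equal pasts with different futures follows the treatment of Szegő's theorem by Breuer and Simon [15].

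Section II states the problem and introduces the matrices. Section III proves transcendence, and Section IV applies it to verification. Section V gives examples, and Section VI concludes.

## II. Preliminaries

We write $\|y\|$ for the distance from $y$ to $\mathbb Z$, $|A|$ for the maximum row-sum norm, and $\mathbf 1$ for a column of ones. The $\ell$-adic order is $\operatorname{ord}_\ell$, and the logarithmic Weil height is $\operatorname{ht}$. A number $\alpha$ is *badly approximable* if $\inf_{n\ge1}n\|n\alpha\|>0$. The positive constants $c,C$ may change from line to line and never depend on the running indices.

### A. Problem Statement

Let $a,b$ be real with $0<|b|<1<|a|$, and let $p\in(0,1)$ be rational. Consider
$$x(l+1)=\theta(l)x(l),\qquad l\in\mathbb N,\tag{1}$$
where the $\theta(l)$ are i.i.d., equal to $a$ with probability $p$ and to $b$ otherwise. The safe set is $\mathcal X=[-1,1]$, the target set is $\mathcal X_r=[-r,r]$ with $0<r<1$, and $x_0\in\mathcal X\setminus\mathcal X_r$. The numbers $a,b,r,x_0$ need not be algebraic.

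**Definition 1.** Let $\tau$ be the first time at which the trajectory from $x$ is outside $\mathcal X\setminus\mathcal X_r$, and let $RA_x=\{\tau<\infty,\ x(\tau)\in\mathcal X_r\}$. Reach-avoid verification asks whether $\mathbb P(RA_{x_0})\ge\epsilon$. For $\gamma\in(0,1]$, the discounted value function is $\tilde V_\gamma(x)=\mathbb E[\gamma^\tau1_{RA_x}]$. Thus $\tilde V_1(x)=\mathbb P(RA_x)$.

Put
$$\alpha=\frac{\log|a|}{\log|a/b|}\in(0,1),\qquad L=\frac{\log(1/r)}{\log|a/b|},\qquad y=\frac{\log(r/|x|)}{\log|a/b|}.$$
The coordinate $y$ moves by $-\alpha$ or by $1-\alpha$. The target is $y\ge0$, the unsafe set is $y<-L$, and $\mathcal X\setminus\mathcal X_r$ corresponds to $Y=[-L,0)$.

**Assumption 1.** The number $\alpha$ is irrational and $L\ge1$.

**Remark 1.** If Assumption 1 fails, then $\mathbb P(RA_{x_0})$ is rational. For rational $\alpha$, the walk is a finite Markov chain. For irrational $\alpha$ and $L<1$, the fractional part of $y$ follows an irrational rotation and must stay in $[1-L,1)$ before time $\tau$, so $\tau$ is bounded. ∎

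Assumption 1 is in force until the end of Section IV.

### B. Transfer Matrices

Fix a rational $\gamma\in(0,1]$ and set $p_a=\gamma p$, $p_b=\gamma(1-p)$ and $F(y)=\tilde V_\gamma(x)$. Then $F=1$ on $[0,\infty)$, $F=0$ on $(-\infty,-L)$, and
$$F(y)=p_aF(y-\alpha)+p_bF(y+1-\alpha),\qquad y\in Y.\tag{2}$$

The *phase* $z=y\bmod1\in[0,1)$ evolves deterministically by $Tz=z-\alpha\bmod1$. Let $m=\lfloor L\rfloor$ and $\beta=m+1-L\in(0,1]$. The points of $Y$ with phase $z$ are the *sites* $z-i$, where $1\le i\le m$ if $z<\beta$, and $1\le i\le m+1$ otherwise. A step takes index $i$ to $i$ or $i-1$ if $z\ge\alpha$ (type I), and to $i$ or $i+1$ if $z<\alpha$ (type II).

Let $E_n(z)_{ij}$ count the $n$-step paths in $Y$ from $z-i$ to $T^nz-j$. Let $A_n(z)_{ij}$ be their total weight, with weights $p_a,p_b$ for the two steps. Put $\kappa=T^nz-z+n\alpha\in\mathbb Z$. Each such path has $\kappa+i-j$ steps equal to $1-\alpha$, so
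$$A_n(z)_{ij}=p_a^{\,n-\kappa}p_b^{\,\kappa}\,(p_b/p_a)^{i-j}E_n(z)_{ij}.\tag{3}$$

Let $G_n(z)_i\in[0,1]$ be the weight of reaching the target safely from $z-i$ within $n$ steps, and let $W(z)_i=F(z-i)$. Iterating (2) gives
$$W(z)=G_n(z)+A_n(z)W(T^nz).\tag{4}$$
The entries of $A_n$ and $G_n$ have a common denominator at most $e^{Cn}$. We write the initial state as $z_0-i_0$, and put $z_n=T^nz_0$ and $\xi=\tilde V_\gamma(x_0)=W(z_0)_{i_0}$.

The first return time $n$ of $z\in[0,\beta)$ to $[0,\beta)$ is bounded, so only finitely many $m\times m$ matrices $E_n(z)$ arise from first returns.

**Definition 2.** The integer $\Delta$ is the product of the distinct determinants of these matrices. It depends only on $\alpha$ and $L$.

**Lemma 1.** There is an integer $N_0$ such that the following hold for all $z$.

1. $|A_n(z)|\le Ce^{-cn}$.
2. $E_n(z)$ has no zero row or column, and all its entries are positive for $n\ge N_0$.
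3. For $n\ge2N_0$, the matrix $A_n(z)$ divided by the sum of its entries has entries at least $c$, and its $2\times2$ minors are $O(e^{-cn})$.
4. $\Delta\ge1$. If $z,T^nz\in[0,\beta)$, then $\det E_n(z)$ is a positive integer whose prime factors divide $\Delta$.

*Proof.* 1) From any point of $Y$, a run of $\lfloor L/\alpha\rfloor+1$ steps equal to $-\alpha$ leaves $Y$.

2) The two successors of $y\in Y$ lie on either side of $y$ and are at distance one from each other. Since $L\ge1$, one of them is in $Y$. The same holds for predecessors.

Both types of step occur with bounded gaps. From any site, a path can be at an index at most $m$ after the first step of type I. Likewise, any final site can be traced back to an index at most $m$ before the last step of type II. In between, a path can hold its index or move between any two indices in $\{1,\dots,m\}$ in bounded time.

3) The factors of length $N_0$ have entries in $[1,2^{N_0}]$. Placing one at each end shows that the entries of $E_n(z)$ have bounded ratios. By Birkhoff's theorem [16], each such factor contracts Hilbert's projective metric by a uniform factor less than one. Hence all cross-ratios of entries of $E_n(z)$ are $1+O(e^{-cn})$. Now use (3).

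4) Each $E_1(z)$ is nonnegative and bidiagonal, so all its minors are nonnegative. Its leading $m\times m$ minor is $1$. The Cauchy–Binet formula gives $\det E_n(z)\ge1$. Finally, $E_n(z)$ is a product of first-return matrices. ∎

**Lemma 2.** The function $F$ is nondecreasing, and strictly increasing on $Y$. If $y\in Y$, $j>N_0$, and $y-j\alpha$ is congruent to $0$ or $\beta$ modulo one, then
$$J(y):=F(y)-F(y^-)\ge e^{-Cj}.$$

*Proof.* Monotonicity follows by driving two walks with the same steps. By (2),
$$J(y)\ge p_aJ(y-\alpha)+p_bJ(y+1-\alpha),\qquad y\in Y.$$
This is an equality for $y>-L$. At $-L$ it follows from $J(-L)=F(-L)$ and $J\le F$. Moreover, $J(-L)>0$ and $J(0)\ge p^{\lfloor L/\alpha\rfloor+1}$.

Note that $\beta\equiv-L$. By Lemma 1, there is either a $j$-step path in $Y$ from $y$ to $-L$, or a $(j-1)$-step path in $Y$ to $\alpha-1$, followed by a step to $0$. Iterating the inequality along this path gives the bound. Such points $y$ are dense in $Y$, which gives strict monotonicity. ∎

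## III. Transcendence of the Value Function

We treat two cases, according to whether $\alpha$ is badly approximable.

### A. Transcendence I

**Proposition 1.** Under Assumption 1, if $\alpha$ is not badly approximable, then $\xi$ is transcendental.

*Proof.* Fix an integer $M\ge2$. There are arbitrarily large consecutive convergent denominators $Q<Q'$ of $\alpha$ with $Q'\ge M^5Q$. Call $n$ a *break* if $(A_1,G_1)$ takes different values at $z_n$ and $z_{n+Q}$.

This pair is constant on the half-open arcs cut out by $0,\alpha,\beta,\alpha+\beta$. At a break, $z_n$ therefore lies in one of four half-open arcs of length $\|Q\alpha\|$. The points $z_n$ with $n<Q'$ are at least $\|Q\alpha\|$ apart, so at most four breaks precede $Q'$. Hence, for some $N\in\{Q,MQ,\dots,M^4Q\}$, there is no break in $[N,MN)$.

The matrix $A=A_Q(z_N)$ is then square, and $|A|\le1/2$ for large $Q$. Define
$$W^\circ=(I-A)^{-1}G_Q(z_N),\qquad \xi^\circ=\big(G_N(z_0)+A_N(z_0)W^\circ\big)_{i_0}.$$
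The rational number $\xi^\circ$ has denominator at most $e^{CN}$. Periodicity on the window and (4) give
$$|\xi-\xi^\circ|\le\big|A_{MN}(z_0)\big(W(z_{MN})-W^\circ\big)\big|\le Ce^{-cMN}.$$

We also have
$$W(z_N)-W^\circ=(I-A)^{-1}A\,\big(W(z_{N+Q})-W(z_N)\big).$$
By Lemma 2, the entries of $W(z_{N+Q})-W(z_N)$ are nonzero and have a common sign. The matrices $(I-A)^{-1}A$ and $A_N(z_0)$ are nonnegative without zero rows. Thus $\xi\ne\xi^\circ$. Since $c,C$ do not depend on $M$, Liouville's inequality shows that $\xi$ is not algebraic. ∎

### B. Transcendence II

Throughout this subsection $\alpha$ is badly approximable. We also need an arithmetic hypothesis.

**Assumption 2.** There is a prime $\ell\nmid\Delta$ with $(\operatorname{ord}_\ell p_a,\operatorname{ord}_\ell p_b)\ne(0,0)$.

We first group the steps into long blocks. Start from $(\lambda_0,\lambda_0')=(\alpha,1-\alpha)$, and obtain $(\lambda_{k+1},\lambda_{k+1}')$ by subtracting the smaller entry from the larger. Put $I_k=[0,\lambda_k+\lambda_k')$ and $Q_k=1/(\lambda_k+\lambda_k')$. By induction, the first return map $S_k$ of $T$ to $I_k$ is
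$$S_kz=z+\lambda_k'\ \text{ for }z<\lambda_k,\qquad S_kz=z-\lambda_k\ \text{ for }z\ge\lambda_k.$$
The return times $\rho_k,\rho_k'$ on these two intervals satisfy, for some integers $\kappa_k,\kappa'_k$,
$$\lambda_k'=\kappa_k-\rho_k\alpha,\qquad\lambda_k=\rho_k'\alpha-\kappa_k',\qquad\lambda_k\rho_k+\lambda_k'\rho_k'=\rho_k'\kappa_k-\rho_k\kappa_k'=1.$$
Bad approximability gives $\lambda_k'\ge c/\rho_k\ge c\lambda_k$, and symmetrically. Therefore
$$cQ_k\le\rho_k,\rho_k'\le CQ_k,\qquad(1+c)Q_k\le Q_{k+1}\le2Q_k.\tag{5}$$

Exactly one point $\zeta_k\in I_k$ visits $\beta\bmod1$ before its return to $I_k$, say at time $j_k\ge0$. If $\beta\in\mathbb Z\alpha+\mathbb Z$, then $\zeta_k\in\{0,\lambda_k\}$ for large $k$, because $S_k\lambda_k=0$ and the return times tend to infinity. Otherwise $\zeta_k\notin\mathbb Z\alpha+\mathbb Z$, and $j_k\to\infty$ because $\zeta_k\to0$. From now on $k$ is large, so that in particular $I_k\subset[0,\beta)$.

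Cut $I_k$ at $\lambda_k$ and $\zeta_k$ into half-open *cells*. Their number is two or three and does not depend on $k$. Up to its return, no image of a cell has $0$ or $\beta$ in its interior. Hence the matrices $E$, $A$ and the vector $G$ of one return are constant on each cell. Write $B_k(z)$ for the $m\times m$ matrix $E$ of one return from $z$.

Let $n_k\le CQ_k$ be the first time with $z_{n_k}\in I_k$. Let $\omega^{(k)}_n$ be the index of the cell containing $S_k^nz_{n_k}$. Finally, let $H_k$ list the entries of the values of $B_k$, of their inverses, and of row $i_0$ of $E_{n_k}(z_0)$. These are rational numbers of height $O(Q_k)$. By Lemma 1, they are $\ell$-integral whenever $\ell\nmid\Delta$.

**Lemma 3.** The following hold uniformly for large $k$.

1. $H_k=\Psi_k(H_{k+1})$, where $\Psi_k$ belongs to a finite set of polynomial maps over $\mathbb Q$.
2. If $z<z'$ lie in different cells, then every entry of $W(z')-W(z)$ is at least $e^{-CQ_k}$.
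3. The word $\omega=\omega^{(k)}$ has these properties:
   - (a) it has at most $3h$ factors of length $h$;
   - (b) for all $n\ge0$ and $d\ge1$, some $j\in[n,n+Cd]$ has $\omega_j\ne\omega_{j+d}$;
   - (c) each finite word has a frequency in $\omega$, with convergence uniform in $k$.

*Proof.* We omit the index $k$ where possible.

1) Split $I_k$ into three intervals:

- if $\lambda>\lambda'$, let $D_0=[0,\lambda-\lambda')$, $D_1=[\lambda-\lambda',\lambda)$ and $D_2=[\lambda,\lambda+\lambda')$;
- if $\lambda<\lambda'$, let $D_0=[\lambda,\lambda')$, $D_1=[\lambda',\lambda+\lambda')$ and $D_2=[0,\lambda)$.

In both cases $B_{k+1}=B_k$ on $D_0$. The map $S$ translates one of $D_1,D_2$ onto the other, and on the former $B_{k+1}(z)=B_k(z)B_k(Sz)$.

The common endpoint of $D_0$ and $D_1$ lies in $\mathbb Z\alpha+\mathbb Z$ and differs from $0$ and $\lambda$, so it is not a cut. Thus the value of $B_k$ at the left end of $D_1$ is a value of $B_{k+1}$. One matrix division gives the value at the left end of $D_2$. Since $B_k$ is constant on at least one of $D_1,D_2$, another division gives any remaining value.

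Every value of $B_k$ is therefore a word of bounded length in the values of $B_{k+1}$ and their inverses. In passing from $k$ to $k+1$, the initial row is either unchanged or multiplied by one value of $B_k$, so it is recovered as well.

2) There is a cut $z^*\in(z,z']$, and $T^jz^*\equiv0$ or $\beta$ for some $N_0<j\le CQ_k$. Apply Lemma 2 at each site $z^*-i$.

3) After rescaling $I_k$ to length one, $S$ is the rotation by $\alpha_k=\lambda'Q_k$. For every $z$, the difference $S^dz-z$ is congruent to $-N\alpha$ with $1\le N\le CdQ_k$. Hence $\|d\alpha_k\|\ge c/d$, uniformly in $k$. For such rotations, $N$ consecutive orbit points are $C/N$-dense, and their discrepancy tends to zero uniformly [17].

The factors of length $h$ correspond to arcs cut out by at most $3h$ points, which gives (a) and (c). The set where $z$ and $S^dz$ lie on different sides of $\lambda$ contains an arc of rescaled length $\min(\|d\alpha_k\|,\|\alpha_k\|)\ge c/d$, which gives (b). ∎

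Suppose for the rest of this subsection that $\xi$ is algebraic. Let $\mathcal U$ be a nonprincipal ultrafilter on the indices $k$. Consider the sequences $(g_k)$ in the number field $\mathbb Q(\xi)\subset\mathbb R$ with $\operatorname{ht}(g_k)=O(Q_k)$, and identify those that agree for $\mathcal U$-almost all $k$. They form a field $\mathcal K$, on which
$$\nu(g)=-\lim_{\mathcal U}\frac{\log|g_k|}{Q_k}$$
is a non-archimedean valuation, trivial on $\mathbb Q$.

It is finite on nonzero elements by Liouville's inequality $\big|\log|g_k|\big|\le[\mathbb Q(\xi):\mathbb Q]\operatorname{ht}(g_k)$. The same inequality shows that each finite tuple $\mathbf g$ in $\mathcal K$ has a constant $C_{\mathbf g}$ with
$$\nu(P(\mathbf g))\le C_{\mathbf g}\deg P\quad\text{for all rational polynomials }P\text{ with }P(\mathbf g)\ne0.\tag{6}$$
Indeed, the coefficients of $P$ contribute only a bounded amount to the height as $k\to\infty$.

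The sequence $(H_k)$ defines a tuple $H$ in $\mathcal K$. The scalar factors in (3) define two further elements $t,t'$, represented by $p_a^{\rho_k-\kappa_k}p_b^{\kappa_k}$ and $p_a^{\rho'_k-\kappa'_k}p_b^{\kappa'_k}$. The next lemma will let us vary these scalars while keeping the path counts fixed.

**Lemma 4.** Under Assumption 2, $\mathcal U$ can be chosen so that $t,t'$ are algebraically independent over $\mathbb Q(H)$.

*Proof.* Let $\mathcal P$ be the rational polynomial ring with one variable for each entry of $H$. Put
$$\delta_{\mathcal U}(P)=\lim_{\mathcal U}\frac{\operatorname{ord}_\ell P(H_k)}{Q_k}\in[0,\infty],\qquad\mathfrak q_{\mathcal U}=\{P\in\mathcal P:\delta_{\mathcal U}(P)>0\}.$$
The ideal $\mathfrak q_{\mathcal U}$ is prime, and $\delta_{\mathcal U}(P)$ is continuous in $\mathcal U$. The nonprincipal ultrafilters form a compact Hausdorff space on which the shift $k\mapsto k+1$ acts continuously. Choose $\mathcal U$ in a minimal closed invariant subset. Then its shifts $\mathcal U+j$ return to every neighbourhood of $\mathcal U$ for arbitrarily large $j$.

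1) We show that $\delta_{\mathcal U}$ takes only the values $0$ and $\infty$. Otherwise, choose generators $P_1,\dots,P_s$ of $\mathfrak q_{\mathcal U}$, ordered so that $\delta=\delta_{\mathcal U}(P_1)$ is least. Then $0<\delta<\infty$. By recurrence and (5), there is $j$ such that $\mathcal U'=\mathcal U+j$ satisfies
$$\min_i\delta_{\mathcal U'}(P_i)>\delta/2,\qquad\vartheta:=\lim_{\mathcal U}Q_k/Q_{k+j}\in(0,1/2].$$
In particular $\mathfrak q_{\mathcal U}\subseteq\mathfrak q_{\mathcal U'}$.

By Lemma 3, a single polynomial map $\Psi$ satisfies $H_k=\Psi(H_{k+j})$ for $\mathcal U$-almost all $k$. Hence $\delta_{\mathcal U'}(P\circ\Psi)=\vartheta\,\delta_{\mathcal U}(P)$, and composition with $\Psi$ embeds $\mathcal P/\mathfrak q_{\mathcal U}$ in $\mathcal P/\mathfrak q_{\mathcal U'}$. A strict inclusion of primes lowers the transcendence degree of the quotient, so $\mathfrak q_{\mathcal U}=\mathfrak q_{\mathcal U'}$. Every positive value of $\delta_{\mathcal U'}$ therefore exceeds $\delta/2$. This contradicts $\delta_{\mathcal U'}(P_1\circ\Psi)=\vartheta\delta$.

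If $P(H)\ne0$, the height bound makes $\delta_{\mathcal U}(P)$ finite, and hence zero.

2) Fix integers $(i,j)\ne(0,0)$, and put $N=i\rho_k+j\rho_k'$ and $N'=i\kappa_k+j\kappa_k'$. Then $(N,N')\ne(0,0)$ and $N\alpha-N'=O(1/Q_k)$. For large $k$ this forces $N\ne0$, and bad approximability keeps $|N|/Q_k$ away from zero. Thus
$$\lim_{\mathcal U}\frac{\operatorname{ord}_\ell(t_k^it_k'^j)}{Q_k}=\big((1-\alpha)\operatorname{ord}_\ell p_a+\alpha\operatorname{ord}_\ell p_b\big)\lim_{\mathcal U}\frac N{Q_k}\ne0,$$
where the bracket is nonzero because $\alpha$ is irrational. The nonzero terms of a sum $\sum P_{ij}(H)t^it'^j$ consequently have distinct limiting $\ell$-adic orders and cannot cancel. ∎

The next lemma turns a numerical identity into an analytic one. Its proof is in the Appendix. In a finitely generated algebra, the *degree* of an element is the least degree of a polynomial expressing it in fixed generators.

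**Lemma 5.** Let $K\subset\mathcal K$ be a finitely generated field on which $\nu$ is nontrivial. Any finite subset of $\{g\in K:\nu(g)\ge0\}$ lies in a finitely generated $\mathbb Q$-algebra $R$, with fraction field $K$ and $\nu\ge0$ on $R$, that has the following properties. Put $\mathfrak p=\{g\in R:\nu(g)>0\}$, $\mathcal O=R_{\mathfrak p}$ and $\mathfrak m=\mathfrak p\mathcal O$.

1. $\mathfrak m=\{g\in\mathcal O:\nu(g)>0\}$, and there is $c_0>0$ with $\nu\ge c_0n$ on $\mathfrak m^n$.
2. $Z=\operatorname{Hom}(R,\mathbb C)$ is a complex manifold. Its injective points are dense, and at each of them every transcendence basis of $K$ gives local coordinates. If $\psi_*\in Z$ has kernel $\mathfrak p$, then $g\in\mathcal O$ vanishes to order at least $n$ at $\psi_*$ if and only if $g\in\mathfrak m^n$.
3. Suppose that $g_n\in R$ has degree $O(n+1)$, that $g_{n+1}-g_n\in\mathfrak m^n$ for all $n$, and that $\nu(g_n)\to\infty$. Then $g_n\in\mathfrak m^n$ for all $n$.

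**Proposition 2.** Under Assumptions 1 and 2, if $\alpha$ is badly approximable, then $\xi$ is transcendental.

*Proof.* Suppose that $\xi$ is algebraic and take $\mathcal U$ from Lemma 4.

**Step 1. The limiting data.** The word $\omega_n=\lim_{\mathcal U}\omega_n^{(k)}$ inherits (a), (b) and the existence of frequencies from Lemma 3. Let $\mathsf A_i,\mathsf G_i$ be the matrix and vector over $\mathcal K$ given by $A,G$ for one return from cell $i$. Write $\mathsf A_i=\sigma_i\hat{\mathsf A}_i$, where the entries of $\hat{\mathsf A}_i$ sum to one.

Let $u_0$ be row $i_0$ of $A_{n_k}(z_0)$, normalised to sum to one, and let $w_0$ be represented by $u_0W(z_{n_k})$. By (4), this is $\xi-G_{n_k}(z_0)_{i_0}$ divided by the row sum. Hence $w_0\in\mathcal K$, and this is where algebraicity of $\xi$ is used. By (3),
$$u_0\text{ and }\hat{\mathsf A}_i\text{ have entries in }\mathbb Q(H),\qquad\sigma_i\in t\,\mathbb Q(H)\cup t'\,\mathbb Q(H).\tag{7}$$

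Define nonzero scalars $\pi_n$, rows $u_n$ with $u_n\mathbf 1=1$, and elements $g_n,w_n$ by
$$\pi_nu_n=u_0\mathsf A_{\omega_0}\cdots\mathsf A_{\omega_{n-1}},\qquad g_n=\pi_nw_n=w_0-\sum_{j<n}\pi_ju_j\mathsf G_{\omega_j}.$$
By (4), $w_n$ is represented by $u_nW(S_k^nz_{n_k})\in[0,1]$, so $\nu(w_n)\ge0$.

Let $K$ be generated by $H,t,t',w_0$ and the entries of the $\mathsf G_i$. Apply Lemma 5 with $R$ containing $w_0$, the $\sigma_i$, and the entries of $u_0,\hat{\mathsf A}_i,\mathsf G_i$. By Lemma 1 and (5), the $\sigma_i$ and the $2\times2$ minors of the $\hat{\mathsf A}_i$ lie in $\mathfrak m$. Thus $g_{n+1}-g_n\in\mathfrak m^n$ and $\nu(g_n)\ge\nu(\pi_n)\to\infty$. Since $g_n$ has degree $O(n+1)$, Lemma 5 gives
$$g_n\in\mathfrak m^n\quad\text{for all }n.\tag{8}$$

**Step 2. Equal pasts and different futures.** We have $u_{n+1}=\phi_{\omega_n}(u_n)$, where $\phi_i(u)=u\hat{\mathsf A}_i/(u\hat{\mathsf A}_i\mathbf 1)$. If $u\in\mathcal O^m$ is represented by probability vectors, the denominator is a unit by Lemma 1. Hence $u_n\in\mathcal O^m$ for all $n$.

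Over a common denominator, each entry of $\phi_i(u)-\phi_i(u')$ is a sum of products of a $2\times2$ minor of $\hat{\mathsf A}_i$ and a $2\times2$ minor of the rows $u,u'$. It follows that
$$u_n\equiv u_{n'}\pmod{\mathfrak m^h}\quad\text{if the }h\text{ letters before }n\text{ and before }n'\text{ agree}.\tag{9}$$

By (a), two factors of length $2h$ starting in $[0,6h]$ coincide. Extend them to their first disagreement, using (b). This gives, for every $h$, indices $2h\le n<n'\le Ch$ such that the preceding $2h$ letters agree and $\omega_n\ne\omega_{n'}$. We call $(n,n')$ the $h$-th *pair*.

Let $W,W'$ be the value vectors at the two corresponding phases. Then
$$w_n-w_{n'}=u_n(W-W')+(u_n-u_{n'})W'.$$
The first term has absolute value at least $e^{-CQ_k}$ by Lemma 3. The second is at most $e^{-c_0hQ_k}$ in absolute value for $\mathcal U$-almost all $k$, by (9). So there is a constant $C_1$ with
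$$\nu(w_n-w_{n'})\le C_1\quad\text{for all large }h.\tag{10}$$
We will contradict (10).

**Step 3. Passage to holomorphic functions.** Fix $\psi_*\in Z$ with kernel $\mathfrak p$. At $\psi_*$, each $\hat{\mathsf A}_i$ has rank one, so $\phi_i$ is constant with value $u^{(i)}=\mathbf 1^{\mathsf T}\hat{\mathsf A}_i(\psi_*)$. Its denominator is nonzero at $u_0(\psi_*)$ and at each $u^{(j)}$, being the value of a unit.

Choose small balls around these finitely many rows, and then a connected neighbourhood $\mathcal N$ of $\psi_*$, such that on $\mathcal N$:

- each $\phi_i$ maps every ball into the ball around $u^{(i)}$, with Lipschitz constant at most $1/2$;
- its denominator is bounded and bounded away from zero on these balls;
- $|\mathsf A_i|\le1/2$, and the $\mathsf G_i$ are bounded.

The $u_n$ are then holomorphic and uniformly bounded on $\mathcal N$, and
$$|u_n-u_{n'}|\le C2^{-h}\quad\text{if the }h\text{ letters before }n\text{ and before }n'\text{ agree}.\tag{11}$$
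The functions
$$f_n=\sum_{j\ge n}u_n\mathsf A_{\omega_n}\cdots\mathsf A_{\omega_{j-1}}\mathsf G_{\omega_j}$$
are also holomorphic and uniformly bounded. By (8), $f_0-w_0=\pi_nf_n-g_n$ vanishes to order at least $n$ at $\psi_*$, for every $n$. Therefore $\pi_nf_n=g_n$ on $\mathcal N$.

**Step 4. Continuation across the critical circle.** Fix an injective $\psi\in\mathcal N$. By Lemma 4, $K$ has a transcendence basis containing $t$, $t'$ and a transcendence basis of $\mathbb Q(H)$. For $s$ near $1$, let $\psi_s$ be obtained from $\psi$ by multiplying the coordinates $t,t'$ by $s$ and fixing the others.

Each element of $K$ becomes a germ of an algebraic function of $s$. Elements of $\mathbb Q(H)$ become constants, since they are algebraic over the fixed coordinates. By (7), $u_n$ is unchanged and $\pi_n$ is multiplied by $s^n$. In the rest of this step, $u_n$ and $\pi_n\ne0$ denote values at $\psi$. On a small disc around $1$, independent of $n$, we obtain
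$$f_n(\psi_s)=\sum_{j\ge n}s^{j-n}\frac{\pi_j}{\pi_n}u_j\mathsf G_{\omega_j}(s),\tag{12}$$
$$f_n(\psi_s)=\frac{w_0(s)}{s^n\pi_n}-\sum_{j<n}s^{j-n}\frac{\pi_j}{\pi_n}u_j\mathsf G_{\omega_j}(s).\tag{13}$$

The sequence $\log|\pi_{n+1}/\pi_n|=\log|\sigma_{\omega_n}u_n\hat{\mathsf A}_{\omega_n}\mathbf 1|$ is bounded. By (11), it is determined up to $O(2^{-h})$ by $\omega_{n-h},\dots,\omega_n$. Since finite words have frequencies in $\omega$, its averages converge. Thus $|\pi_n|=s_*^{-n}e^{o(n)}$ for some $s_*\in[2,\infty)$.

The algebraic functions $w_0(s),\mathsf G_i(s)$ have finitely many singularities. Choose a thin sector $D$ of the annulus $1/2<|s|<3s_*$ that meets the small disc and whose closure avoids them. Formula (13) continues $f_n(\psi_s)$ to $D$. By the identity theorem, (12) remains valid on the connected set $D\cap\{|s|<s_*\}$.

We need two estimates. First, fix a small $\eta>0$, so that $|\pi_j/\pi_n|\le C_\eta s_*^{n-j}e^{\eta(j+n)}$. Use (12) where $|s|\le s_*e^{-2\eta}$ and (13) elsewhere. This gives $|f_n|\le C'_\eta(n+1)e^{4\eta n}$ on $D$. For the $h$-th pair, it follows that
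$$\sup_D|f_n-f_{n'}|\le e^{o(h)}.\tag{14}$$

Second, let $|s|\ge2s_*$ and use (13) for both $n$ and $n'$. All terms other than the last $h$ terms of each sum contribute at most $2^{-h}e^{o(h)}$. For $1\le i\le h$, we have $\omega_{n-i}=\omega_{n'-i}$, and (11) gives
$$u_{n-i}-u_{n'-i}=O(2^{-h}),\qquad\frac{\pi_{n-i}/\pi_n}{\pi_{n'-i}/\pi_{n'}}=1+O(h2^{-h}).$$
Consequently,
$$|f_n-f_{n'}|\le2^{-h}e^{o(h)}\quad\text{on }D\cap\{|s|\ge2s_*\}.\tag{15}$$

The two-constants theorem [18] bounds a holomorphic function, on any compact subset of $D$, by a fixed weighted geometric mean of its suprema on $D$ and on a given closed disc in $D$. By (14) and (15), $f_n-f_{n'}\to0$ on $D$ as $h\to\infty$. These differences are uniformly bounded on the small disc around $1$, so Vitali's theorem gives convergence to zero at $s=1$, that is, at $\psi$.

**Step 5. The contradiction.** Injective points are dense, and the $f_n$ are uniformly bounded on $\mathcal N$. Hence $f_n-f_{n'}\to0$ locally uniformly on $\mathcal N$, together with all derivatives at $\psi_*$.

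Fix $M$ with $c_0M>C_1$, and let $f_n^M\in\mathcal O$ be the sum of the first $M$ terms of $f_n$. Then $f_n-f_n^M$ vanishes to order at least $M$ at $\psi_*$. For $n\ge M$, (9) shows that $f_n^M\bmod\mathfrak m^M$ depends only on $\omega_{n-M},\dots,\omega_{n+M-1}$.

The Taylor polynomial of degree less than $M$ of $f_n-f_{n'}$ therefore takes finitely many values. Since it tends to zero, it equals zero for large $h$. By Lemma 5, $f_n^M-f_{n'}^M\in\mathfrak m^M$.

Finally, $w_n-f_n^M=(\pi_{n+M}/\pi_n)w_{n+M}$ has valuation at least $c_0M$, and likewise for $n'$. Thus $\nu(w_n-w_{n'})\ge c_0M>C_1$, contradicting (10). ∎

## IV. Reach-avoid Verification

We now combine the two cases and return to barrier-like conditions.

**Definition 3.** A rational $p\in(0,1)$ is *exceptional* if $\alpha$ is badly approximable and every prime dividing a numerator or denominator of $p$ or $1-p$, in lowest terms, divides $\Delta$.

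**Theorem 1.** Let Assumption 1 hold.

1. If $p$ is rational and not exceptional, then $\mathbb P(RA_{x_0})$ is transcendental for every $x_0\in\mathcal X\setminus\mathcal X_r$.
2. For fixed $a,b,r$, there are finitely many exceptional $p$. There are none if $\Delta$ is odd.
3. For rational $p$ and rational $\gamma\in(0,1)$, the value $\tilde V_\gamma(x_0)$ is transcendental for every $x_0\in\mathcal X\setminus\mathcal X_r$, provided that Assumption 2 holds or $\alpha$ is not badly approximable.

*Proof.* Statements 1 and 3 follow from Propositions 1 and 2. Mahler [19] proved that, for a finite set of primes, the equation $p+q=1$ has finitely many solutions in nonzero rationals composed of those primes. This gives finiteness in statement 2. If $p=i/j$ in lowest terms, one of $i$, $j-i$, $j$ is even. So an exceptional $p$ requires $2\mid\Delta$. ∎

The discounted barrier-like condition of [1] for system (1) is
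$$\begin{cases}v(x_0)\ge\epsilon,\\ v(x)\le\gamma\,\mathbb E_\theta[v(\theta x)],&\forall x\in\mathcal X\setminus\mathcal X_r,\\ v(x)\le1,&\forall x\in\mathcal X_r,\\ v(x)\le0,&\forall x\in\mathbb R\setminus\mathcal X.\end{cases}\tag{16}$$
For $\gamma<1$, every solution that is bounded on $\mathcal X$ satisfies $v\le\tilde V_\gamma$ [1, proof of Theorem 3]. Since $\tilde V_\gamma(x_0)\le\gamma\,\mathbb P(RA_{x_0})$, there is no such solution when $\epsilon=\mathbb P(RA_{x_0})>0$.

**Theorem 2.** Let Assumption 1 hold, let $p$ be rational and not exceptional, and let $\epsilon\in[0,1]$ be algebraic. Then $\mathbb P(RA_{x_0})\ge\epsilon$ if and only if (16) holds for some rational $\gamma\in(0,1)$ and some rational-valued step function $v$ with finitely many pieces. Moreover, a single algorithm decides whether $\mathbb P(RA_{x_0})\ge\epsilon$ on all such instances with rational $a,b,r,x_0,\epsilon$.

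*Proof.* 1) The "if" part follows from $v\le\tilde V_\gamma\le\tilde V_1$.

2) Suppose that $\mathbb P(RA_{x_0})\ge\epsilon$. By Theorem 1 the inequality is strict. Put
$$v_N(x)=\mathbb E\big[\gamma^\tau1_{RA_x}1_{\{\tau\le N\}}\big].$$
For large $N$ and rational $\gamma$ close to one, $v_N(x_0)>\epsilon$. There are finitely many disturbance sequences of length $N$, so $v_N$ is a rational-valued step function with finitely many pieces. It equals $1$ on $\mathcal X_r$ and $0$ outside $\mathcal X$. On $\mathcal X\setminus\mathcal X_r$ we have $v_N(x)\le v_{N+1}(x)=\gamma\,\mathbb E_\theta[v_N(\theta x)]$. Hence $v_N$ satisfies (16).

3) For $N=1,2,\dots$, compute the rational numbers $s_N=\mathbb P(RA_{x_0},\tau\le N)$ and $s'_N=s_N+\mathbb P(\tau>N)$. Answer yes if $s_N\ge\epsilon$, and no if $s_N'<\epsilon$. The two sequences enclose $\mathbb P(RA_{x_0})$ and converge to it by Lemma 1. This limit differs from $\epsilon$, so the algorithm terminates. ∎

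**Remark 2.** The integer $\Delta$ is often easy to find. If $L$ is an integer, all first returns take one step and $\Delta=1$. If $0<L-m\le\min(\alpha,1-\alpha)$, the phase enters $[\beta,1)$ by a step of type II and leaves at once by a step of type I. The resulting matrix is tridiagonal, with $2$ on the diagonal and $1$ beside it, so $\Delta=m+1$. There are thus no exceptional $p$ in the first case, nor in the second when $m$ is even. ∎

## V. Examples

**Example 1 (No tie).** Example 2 of [1] has gain $-0.5+\theta$ with $\theta\in[-1,1]$, together with $r=0.1$ and $x_0=-0.8$. Let $\theta$ take only the values $\pm1$. Then $a=-1.5$ and $b=0.5$, so
$$\alpha=\frac{\log1.5}{\log3}\approx0.369,\qquad L=\frac{\log10}{\log3}\approx2.096.$$
Assumption 1 holds, and $\Delta=3$ by Remark 2. The reach-avoid probability is therefore transcendental for every rational $p\in(0,1)$. For $p=1/2$, counting paths gives
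$$\mathbb P(RA_{x_0})=\frac1{2^3}+\frac2{2^5}+\frac5{2^7}+\frac{13}{2^8}+\frac{21}{2^{10}}+\frac{50}{2^{11}}+\cdots,$$
with $s_{12}=1320/4096$ and $s_{12}'=1507/4096$. Every rational threshold is either certified by (16) or refuted at a finite horizon.

**Example 2 (A tie).** Keep the same system with $p=1/2$, and enlarge the target to $r=0.4$, so that $L<1$. The first step either reaches the target or leaves the safe set, and $\mathbb P(RA_{x_0})=1/2$. The specification with $\epsilon=1/2$ is true, but (16) cannot certify it for any $\gamma<1$. Thus Assumption 1 cannot be omitted from Theorem 2.

## VI. Conclusion

For scalar systems with one expanding and one contracting gain, the reach-avoid probability is rational in two elementary cases. In all others it is transcendental for all but finitely many rational disturbance probabilities. Where it is transcendental, a strict margin holds automatically at every algebraic threshold that the system meets.

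We expect Theorem 1 to hold for exceptional $p$ as well, but have not proved this. Only Lemma 4 uses Assumption 2. Our argument gives no running-time bound for the algorithm of Theorem 2, and it does not cover disturbances with more than two values, including the uniform disturbance of [1].

## Appendix

**The proof of Lemma 5.**

**Step 1. Choice of $R$.** Adjoin to $\mathbb Q$ the given elements and, for each generator of $K$, either it or its inverse, whichever has $\nu\ge0$. This gives a finitely generated algebra with fraction field $K$. By resolution of singularities [20], its spectrum admits a proper birational morphism from a smooth $\mathbb Q$-variety. By properness, $\nu$ has a centre on that variety. Let $\operatorname{Spec}R$ be an affine neighbourhood of the centre. Property 1 holds, with $c_0$ the least valuation of a generator in a finite generating set of $\mathfrak m$.

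Let $d=\operatorname{trdeg}K$ and $d_1=\dim\mathcal O\ge1$. Choose regular parameters $X_1,\dots,X_{d_1}$ of $\mathcal O$, and lifts $X_{d_1+1},\dots,X_d$ of a transcendence basis of $\Bbbk=\mathcal O/\mathfrak m$. After inverting an element outside $\mathfrak p$, we may assume that all $X_i$ lie in $R$ and that their differentials form a basis of $\Omega_{R/\mathbb Q}$. They are then local coordinates everywhere on $Z$, and the dual derivations $\partial_i$ preserve $R$.

**Step 2. Taylor expansion.** Points of $Z$ at which the $X_i$ take algebraically independent values are dense. They are injective, because $R$ is algebraic over $\mathbb Q[X_1,\dots,X_d]$. The Jacobian of any other transcendence basis is a nonzero element of $K$, so it is nonzero at every injective point.

Using multi-indices $\mu\in\mathbb N^{d_1}$, define
$$\mathcal T:\mathcal O\to\Bbbk[[X_1,\dots,X_{d_1}]],\qquad\mathcal Tg=\sum_\mu\frac{\partial^\mu g\bmod\mathfrak m}{\mu!}X^\mu.$$
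This local homomorphism is the identity on residue fields and sends the regular parameters to the variables. It is therefore an isomorphism on associated graded rings, and induces
$$\mathcal O/\mathfrak m^M\cong\Bbbk[[X]]/(X)^M\quad\text{for every }M.\tag{17}$$

Elements of $\mathfrak m^n$ vanish to order at least $n$ at $\psi_*$. Conversely, vanishing to that order gives $\partial^\mu g\in\mathfrak m$ for $|\mu|<n$, so $g\in\mathfrak m^n$ by (17). This proves property 2.

Each $\partial_i$ raises degrees by at most a constant. Hence, for $g\in R$, the coefficient of $X^\mu$ in $\mathcal Tg$ has degree at most $\deg g+C|\mu|$ in $R/\mathfrak p$.

**Step 3. Division with degree bounds.** Let $g_n$ be as in property 3. Since $g_N-g_n\in\mathfrak m^n$ for $N\ge n$, letting $N\to\infty$ gives $\nu(g_n)\ge c_0n$. The series $\mathcal Tg_n$ converge to a series $\hat g$ with $\hat g\equiv\mathcal Tg_n\bmod(X)^n$. Its coefficient at $X^\mu$ has degree $O(|\mu|+1)$. By (17), it suffices to prove $\hat g=0$.

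Suppose that $\hat g\ne0$. Its support has finitely many minimal elements under divisibility. We can therefore give the variables positive integer weights so that a single monomial $X^{\mu_0}$ of $\hat g$ has least weight. Denote the weight by $\operatorname{wt}$ and the coefficient of this monomial by $\chi$. In the finitely generated algebra $\bar R=(R/\mathfrak p)[1/\chi]$, write
$$\hat g/\chi=X^{\mu_0}-\sum_{\operatorname{wt}\mu>\operatorname{wt}\mu_0}\chi_\mu X^\mu,\qquad\deg\chi_\mu\le C_2(\operatorname{wt}\mu-\operatorname{wt}\mu_0).$$
Enlarge $C_2$ so that, for all $P\in R$ of degree at most $N$, the coefficient of $X^\mu$ in $\mathcal TP$ has degree at most $N+C_2\operatorname{wt}\mu$.

Fix an integer $\Lambda\ge1$ and put $M=\Lambda N$. Let $\bar w$ be the largest weight of a variable. In $\mathcal TP$, repeatedly replace a factor $X^{\mu_0}$ by $\sum\chi_\mu X^\mu$, working in order of increasing weight. Discard all monomials of weight at least $\bar wM$, which lie in $(X)^M$.

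This procedure terminates, is linear in $P$, and preserves the bound $N+C_2\operatorname{wt}\mu$. Its remainder is congruent to $\mathcal TP$ modulo $(\hat g)+(X)^M$.

**Step 4. An auxiliary polynomial.** The remainder involves only monomials of weight less than $\bar wM$ that are not divisible by $X^{\mu_0}$. There are $O(M^{d_1-1})$ of these. Their coefficients have degree $O(M)$ in $\bar R$, which has dimension $d-d_1$. All remainders thus lie in a rational vector space of dimension $O(M^{d-1})$.

The elements of $R$ of degree at most $N$ form a space of dimension at least $N^d/d!$. For fixed $\Lambda$ and large $N$, some nonzero $P$ therefore has remainder zero. By (17), $P\in g_M\mathcal O+\mathfrak m^M$, so $\nu(P)\ge c_0\Lambda N$.

On the other hand, (6) gives $\nu(P)\le C_3N$, where $C_3$ depends only on the generators of $R$. Taking $\Lambda>C_3/c_0$ gives a contradiction. Hence $\hat g=0$. ∎
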